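\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\FR}{S^{\mathrm{FR}}_\ell}
\newcommand{\OMP}{S^{\mathrm{OMP}}_\ell}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Submodularity and Sign Reversals:\\
The Exact Worst Case of Forward Regression for Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the guarantee of Das and Kempe for Forward Regression can be improved. They showed that $k$ greedy steps attain a $1-e^{-\gamma}$ fraction of the best $R^2$ achievable with $k$ variables, where $\gamma$ is the submodularity ratio. We construct regression instances on which this bound is tight for every $\gamma\in(0,1]$, including instances whose $R^2$ is exactly submodular.

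Our main result is that the constant $1-1/e$ of the submodular case depends on regression coefficients changing sign from one model to another. Without such sign reversals, $\ell$ steps attain a $\sin^2\sqrt{\ell/k}$ fraction of the optimum for all $\ell\le\pi^2k/4$, however ill-conditioned the covariance matrix is. Thus $k$ steps give $\sin^2 1\approx0.708$, and $\lceil\pi^2k/4\rceil$ steps give a fit at least as good as that of the best $k$ variables. An explicit family of instances shows that the whole curve is best possible. We also show that Orthogonal Matching Pursuit behaves worse in both settings.
\end{abstract}

\section{Introduction}

We examine the worst case of greedy algorithms for \emph{Subset Selection}. The input describes random variables $X_1,\dots,X_n$ and a target $Z$, and the task is to find $k$ of the $X_i$ on which the linear regression of $Z$ has the largest $R^2$. Exact optimization is NP-hard \cite{natarajan}. The usual heuristics, Forward Regression and Orthogonal Matching Pursuit (OMP), add one variable at a time.

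Das and Kempe \cite{dk11} proved that Forward Regression has approximation ratio at least $1-e^{-\gamma}$, where the \emph{submodularity ratio} $\gamma$ measures how far $R^2$ is from having diminishing returns. The case $\gamma=1$ is that of a submodular objective, or in statistical terms, of the absence of conditional suppressor variables \cite{dk08}. There the bound is the classical $1-1/e$ of Nemhauser, Wolsey and Fisher \cite{nwf}.

This analysis treats $R^2$ as an arbitrary set function. But $R^2$ is determined by $O(n^2)$ covariances, and it is not clear that the set functions on which the greedy algorithm does badly can arise from regression. We show that the answer depends on a familiar statistical phenomenon. Say that an instance has a \emph{sign reversal} if some variable has a positive coefficient in one regression and a negative coefficient in another.

If sign reversals are allowed, the bad set functions do arise, and the bound of \cite{dk11} cannot be improved. If $R^2$ is submodular and there is no sign reversal, the worst case is different. Up to degenerate cases, these are the instances in which the inverse covariance matrix has non-positive off-diagonal entries and the full regression has non-negative coefficients, after a choice of sign for each variable. We call such instances \emph{attractive}. They can be recognized with one matrix inversion. They include estimating a non-negative combination of the values of a Gaussian free field, and choosing $k$ vertices of a resistor network to maximize the effective conductance to the ground.

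The reason for the improvement is the following. The greedy algorithm does badly only if its choices reduce the marginal values of many optimal variables at once. In an attractive instance, a choice that hurts two optimal variables contributes a positive term to their covariance, and nothing can cancel that term. So the optimal variables are themselves partly redundant. Our analysis finds the exact trade-off between these two effects.

We compare $\ell$ greedy steps with the best set of $k$ variables, and prove the following.
\begin{enumerate}
\item On attractive instances, Forward Regression has ratio at least $\sin^2\sqrt{\ell/k}$ for $\ell\le\pi^2k/4$, and at least $1$ for larger $\ell$ (Theorem~\ref{thm:fr}). No eigenvalue condition is needed.
\item This curve is exact as $k\to\infty$, for every value of $\ell/k$ (Theorem~\ref{thm:tight}). In particular, neither $\sin^2 1$ nor $\pi^2/4$ can be improved.
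\item On regression instances with submodularity ratio at least $\gamma$, the worst-case ratio of Forward Regression is exactly $1-(1-\gamma/k)^\ell$, for all $k\ge2$, $\ell\ge 1$ and $\gamma\in(0,1]$ (Theorem~\ref{thm:gamma}). So under submodularity alone, no number of steps bounded in terms of $k$ is enough to match the optimum.
\item On attractive instances, the worst-case ratio of OMP is $1-\Theta(k/\ell)$ for $\ell\ge k\ge2$ (Theorem~\ref{thm:omp}). On submodular instances it is $1/k$ for every $\ell$ (Theorem~\ref{thm:ompsub}). Hence the OMP guarantee of \cite{dk11} cannot be made to depend on $\gamma$ alone.
\end{enumerate}

\subsection{Related Work}

The closest earlier results concern Gaussian fields whose inverse covariance matrix is a graph Laplacian. Ma, Garnett and Schneider \cite{mgs} and Mahalanabis and \v{S}tefankovi\v{c} \cite{ms} proved that variance reduction is submodular for such fields. The survey objective of \cite{mgs}, in which the target is a sum of field values, is an attractive instance, and the guarantee obtained there is $1-1/e$. For reaching a prescribed error with few variables, submodularity gives a logarithmic factor through Wolsey's theorem \cite{wolsey,ms}. We know of no better published bounds for the greedy algorithm on this class. The sign properties in Section~\ref{sec:attractive} are classical facts about M-matrices \cite{kr}. The sign condition that submodularity forces on two variables appears in Johnson, Stine and Foster \cite{jsf}.

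For general set functions, tight examples for the greedy algorithm are known in the submodular case \cite{nwf} and in terms of the submodularity ratio and curvature \cite{bian}. Harshaw et al.~\cite{harshaw} showed that $1-e^{-\gamma}$ is optimal in the value oracle model. These examples are not regression instances. Bounded curvature improves the greedy guarantee \cite{cc,bian}, but attractive instances can have curvature $1$. The spectral bounds of \cite{dk11} were extended to other losses in \cite{elenberg} and to matroid constraints in \cite{tw}.

For general regression instances, the known bounds on the number of variables needed to compete with the best $k$ grow with a spectral parameter \cite{natarajan,as}. Lin, Mirrokni and Woodruff \cite{lmw} showed, under a small-set expansion hypothesis, that an almost linear dependence on the restricted condition number is necessary. Regression instances that are bad for Forward Regression appear in \cite{fkt,altschuler}, where they serve to show that such spectral factors are needed.

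\section{Preliminaries}

All random variables have mean zero. We view them as vectors, with the covariance as inner product $\ip{\cdot}{\cdot}$. Let $V=\{1,\dots,n\}$, let $C$ be the covariance matrix of $X_1,\dots,X_n$, and let $\bb$ have entries $\ip{Z}{X_i}$. We assume that $C$ is non-singular and write $K=C^{-1}$. A set as a subscript denotes a principal submatrix or a subvector.

Let $P_S$ be the orthogonal projection onto the span of $\{X_i:i\in S\}$. The \emph{residual} of a variable $W$ is $\Res(W,S)=W-P_SW$. The variance explained by $S$ is
\[
f(S)=\|P_SZ\|^2=\bb_S^TC_S^{-1}\bb_S=\|Z\|^2\cdot R^2_{Z,S}.
\]
Rescaling the $X_i$ does not change $f$, and rescaling $Z$ does not change ratios of its values. We therefore use whichever scaling is convenient.

\begin{definition}[Subset Selection]
Given $C$, $\bb$ and $k$, find a set of at most $k$ variables maximizing $f$. We write $S^*$ for an optimal set and $\OPT=f(S^*)$.
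\end{definition}

An instance has \emph{submodularity ratio at least $\gamma$} if, for all disjoint $L,S\subseteq V$,
\begin{equation}\label{eq:ratio}
\sum_{i\in S}\bigl(f(L\cup\{i\})-f(L)\bigr)\;\ge\;\gamma\,\bigl(f(L\cup S)-f(L)\bigr).
\end{equation}
Then all the ratios $\gamma_{U,k}$ defined in \cite{dk11} are at least $\gamma$. For $\gamma=1$, condition \eqref{eq:ratio} says that $f$ is submodular.

For $i\notin L$, put
\[
g_i(L)=\frac{\ip{Z}{\Res(X_i,L)}}{\|\Res(X_i,L)\|},
\]
and put $g_i(L)=0$ for $i\in L$. Then $g_i(L)^2=f(L\cup\{i\})-f(L)$. For $i \notin L$, the coefficient of $X_i$ in the regression of $Z$ on $L\cup\{i\}$ has the sign of $g_i(L)$. If $i,j\notin L$ are distinct and $\rho$ is the correlation of their residuals, then inverting a $2\times2$ matrix gives
\begin{equation}\label{eq:pair}
f(L\cup\{i\})+f(L\cup\{j\})-f(L\cup\{i,j\})-f(L)
=\frac{\rho\,\bigl(2g_ig_j-\rho(g_i^2+g_j^2)\bigr)}{1-\rho^2},
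\end{equation}
where $g_i=g_i(L)$ and $g_j=g_j(L)$. The function $f$ is submodular if and only if this quantity is always non-negative.

\subsection{Attractive Instances}\label{sec:attractive}

\begin{definition}[Attractive Instance]
An instance is \emph{attractive} if, after replacing some of the $X_i$ by $-X_i$, we have $K_{ij}\le0$ for all $i\ne j$, and the vector $K\bb$ of coefficients of the full regression is non-negative.
\end{definition}

We always assume that these sign changes have been made. The next lemma gives the statistical meaning of the definition.

\begin{lemma}\label{lem:char}
Suppose that no entry of $K\bb$ is zero. Then the instance is attractive if and only if $f$ is submodular and there is no sign reversal.
\end{lemma}

To prove it, we first collect the properties of attractive instances that are used throughout. They are essentially known \cite{kr,mgs,ms}.

\begin{lemma}\label{lem:pos}
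In an attractive instance, the following hold for all $L\subseteq V$ and $i,j\in V$.
\begin{enumerate}
\item[(a)] $\ip{\Res(X_i,L)}{\Res(X_j,L)}\ge0$.
\item[(b)] $\ip{Z}{\Res(X_i,L)}\ge0$. Hence every regression of $Z$ has non-negative coefficients.
\item[(c)] $\ip{Z}{\Res(X_i,L)}$ is non-increasing in $L$.
\item[(d)] $f$ is submodular. Hence $g_i(L)$ is non-increasing in $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Variables in $L$ have residual zero. The residuals of the others have covariance matrix $(K_{V\setminus L})^{-1}$. Write $K_{V\setminus L}=\lambda(I-B)$, where $\lambda$ is its largest eigenvalue. Then $B$ has non-negative entries and eigenvalues in $[0,1)$, so the inverse $\lambda^{-1}\sum_{r\ge0}B^r$ is entrywise non-negative. This proves (a). Part (b) follows because $P_VZ$ is a non-negative combination of the $X_j$.

Now use the notation of \eqref{eq:pair}; we have $\rho,g_i,g_j\ge0$. Adding $j$ to $L$ changes $\ip{Z}{\Res(X_i,L)}$ from $g_i\|\Res(X_i,L)\|$ to $(g_i-\rho g_j)\|\Res(X_i,L)\|$, which proves (c). By (b), it also shows that $\rho g_j\le g_i$, and symmetrically $\rho g_i\le g_j$. Thus $\rho(g_i^2+g_j^2)\le2g_ig_j$, and \eqref{eq:pair} gives (d).
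\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:char}]
One direction is Lemma~\ref{lem:pos}. For the other, choose signs so that $K\bb>0$. Fix $i\neq j$ and let $L=V\setminus\{i,j\}$. As there is no sign reversal, $g_i(L),g_j(L)\ge0$. They are not both zero, since otherwise $P_VZ=P_LZ$. If $\rho<0$, then \eqref{eq:pair} is negative, contradicting submodularity. So $\rho\ge0$. The two residuals have covariance matrix $(K_{\{i,j\}})^{-1}$, and therefore $K_{ij}\le0$.
\end{proof}

Attractive instances also have an electrical interpretation. Let $K$ be the Laplacian of a connected resistor network, with the row and column of a ground vertex deleted, and let $\bb=\one$. Then $K\bb\ge0$, and
\[
f(S)=\one^TC_S^{-1}\one=\min\{x^TKx:x_i=1\text{ for all }i\in S\}
\]
is the effective conductance between $S$ and the ground. Conversely, every attractive instance with $\bb>0$ takes this form when $X_i$ is replaced by $X_i/b_i$. So Theorems~\ref{thm:fr} and~\ref{thm:tight} also determine the worst case of the greedy algorithm for maximizing effective conductance.

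\section{Analysis on Attractive Instances}

We now bound the performance of both greedy algorithms on attractive instances. They are run for $\ell\le n$ steps, while $\OPT$ always refers to $k$ variables. Ties are broken arbitrarily.

\subsection{Forward Regression}

\begin{definition}[Forward Regression]
Start with $S_0=\emptyset$. For $t=1,\dots,\ell$, obtain $S_t$ from $S_{t-1}$ by adding an index $i\notin S_{t-1}$ that maximizes $f(S_{t-1}\cup\{i\})$. The output is $\FR=S_\ell$.
\end{definition}

\begin{theorem}\label{thm:fr}
Let $\theta=\min\{\sqrt{\ell/k},\,\pi/2\}$. On every attractive instance,
\[
f(\FR)\;\ge\;\sin^2\theta\cdot\OPT.
\]
\end{theorem}

The proof uses two lemmas. The first splits the overlap that one greedy step creates among the optimal variables into a separate charge for each of them. For $w,y\ge0$, define
\[
\phi_y(w)=2ym-m^2,\qquad\text{where } m=\min\{w,y\}.
\]
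This function is non-negative and non-decreasing in $w$, and it satisfies
\begin{equation}\label{eq:phi}
w^2+\phi_y(w)\ge2wy .
\end{equation}

\begin{lemma}\label{lem:cross}
For non-negative $y$ and $w_1,\dots,w_r$, we have $\sum_i\phi_y(w_i)\le y^2+\sum_{i\ne j}w_iw_j$. The last sum is over ordered pairs.
\end{lemma}

\begin{proof}
With $m_i=\min\{w_i,y\}$,
\[
\sum_{i\ne j}w_iw_j\;\ge\;\Bigl(\sum_im_i\Bigr)^2-\sum_im_i^2\;\ge\;2y\sum_im_i-y^2-\sum_im_i^2 .\qedhere
\]
\end{proof}

The second lemma describes a potential function, with which we will follow a single optimal variable through the run of the algorithm. For $x\ge1$, write $x=\sec\sigma$ with $\sigma\in[0,\pi/2)$, and define
\[
q(x)=\theta+\tan\sigma-\sigma .
\]
Then $q(1)=\theta$, the derivative $q'(x)=\sqrt{x^2-1}/x$ is increasing, and $q''(x)=1/(x^3q'(x))$ for $x>1$.

\begin{lemma}\label{lem:pot}
\begin{enumerate}
\item[(a)] $q(x)\ge x\sin\theta$ for all $x\ge1$.
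\item[(b)] Let $1\le h\le g\le u$ with $g>1$, and let $\psi\in[0,\pi/2)$ satisfy $g=u\sin\psi+h\cos\psi$. Then
\[
q(g)\;\le\;\sqrt{u^2-1}\,\sin\psi+q(h)\cos\psi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $q(x)/x=\sin\sigma+(\theta-\sigma)\cos\sigma$. This is the tangent to the sine function at $\sigma$, evaluated at $\theta$. So (a) follows from the concavity of the sine on $[0,\pi/2]$.

For (b), let $c=\cos\psi>0$. Since $u\ge g$, we have $0\le g\sin\psi\le g-hc$. Squaring gives $2ghc\le(g^2+h^2)c^2$, that is,
\begin{equation}\label{eq:angle}
1-c\;\le\;c\cdot\frac{(g-h)^2}{2gh}.
\end{equation}
Next, $\sqrt{u^2-1}\,\sin\psi=q'(u)\,u\sin\psi\ge q'(g)(g-hc)$. So the right side of (b) exceeds the left side by at least
\begin{equation}\label{eq:diff}
c\,\bigl[q(h)-q(g)+q'(g)(g-h)\bigr]-(1-c)\bigl[q(g)-gq'(g)\bigr].
\end{equation}
The first bracket equals
\[
\int_h^g(x-h)q''(x)\,dx\;\ge\;\frac1{q'(g)}\int_h^g\frac{x-h}{x^3}\,dx
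\;=\;\frac{(g-h)^2}{2gh}\cdot\frac1{\sqrt{g^2-1}} .
\]
With $g=\sec\sigma$, the second bracket equals
\[
\theta-\sigma\;\le\;\frac\pi2-\sigma\;\le\;\tan\Bigl(\frac\pi2-\sigma\Bigr)\;=\;\frac1{\sqrt{g^2-1}} .
\]
By \eqref{eq:angle}, the expression \eqref{eq:diff} is therefore non-negative.
\end{proof}

With these lemmas in hand, we turn to the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:fr}]
Let $E_t$ be the residual, with respect to $S_{t-1}$, of the variable chosen in step $t$, scaled to unit length. The $E_t$ are orthonormal. Put $u_t=\ip{Z}{E_t}$, so that $f(S_\ell)=\sum_tu_t^2$. The greedy rule and Lemma~\ref{lem:pos} give
\[
g_i(S_{t-1})\le u_t\ \text{ for all } i \text{ and } t,\qquad u_1\ge\dots\ge u_\ell\ge0 .
\]
If $u_\ell=0$, then $f(S_\ell)=f(V)$ and we are done. Otherwise, rescale $Z$ so that $u_\ell=1$, and put $y_t=\sqrt{u_t^2-1}$.

\medskip\noindent\emph{A bound for one variable.}
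We claim that every $W=\alpha X_i$ with $\alpha\ge0$ satisfies
\begin{equation}\label{eq:one}
2\sin\theta\,\ip{Z}{W}\;\le\;\|W\|^2+\sum_{t=1}^\ell\phi_{y_t}(w_t)+\theta^2,
\qquad\text{where } w_t=\ip{W}{E_t}.
\end{equation}
Note that $w_t\ge0$ by Lemma~\ref{lem:pos}(a). We may assume $\alpha>0$. Let $N_t=\|\Res(W,S_t)\|$ and $x_t=g_i(S_t)$, so that $\ip{Z}{\Res(W,S_t)}=N_tx_t$. The $x_t$ are non-increasing, and $x_{\ell-1}\le u_\ell=1$. Let $T$ be the first index with $x_T\le1$. If $T=0$, the left side of \eqref{eq:one} is at most $2\theta N_0\le N_0^2+\theta^2$. So assume $T\ge1$.

For $1\le t\le T$, we have $x_{t-1}>1$, and hence $N_{t-1}>0$. The orthogonal decomposition $\Res(W,S_{t-1})=w_tE_t+\Res(W,S_t)$ gives an angle $\psi_t\in[0,\pi/2]$ with
\begin{equation}\label{eq:step}
w_t=N_{t-1}\sin\psi_t,\qquad N_t=N_{t-1}\cos\psi_t,\qquad x_{t-1}=u_t\sin\psi_t+x_t\cos\psi_t .
\end{equation}
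For $t<T$, we have $N_t>0$, so $\psi_t<\pi/2$.

We shorten step $T$ so that it ends exactly at $1$. The function $\psi\mapsto u_T\sin\psi+\cos\psi$ equals $1<x_{T-1}$ at $\psi=0$. It is at least $x_{T-1}$ at $\psi=\psi_T$, because $x_T\le1$. At $\psi=\arctan u_T$, it equals $\sqrt{u_T^2+1}>x_{T-1}$. So it takes the value $x_{T-1}$ at some $\psi'\le\psi_T$ with $0<\psi'<\pi/2$. Replace $(\psi_T,w_T,N_T,x_T)$ by $(\psi',N_{T-1}\sin\psi',N_{T-1}\cos\psi',1)$. The relations \eqref{eq:step} still hold. Since $w_T$ has not increased, it suffices to prove \eqref{eq:one} with the new value.

Lemma~\ref{lem:pot}(b) now applies to every step $t\le T$. Multiplied by $N_{t-1}$, it gives
\[
N_{t-1}\,q(x_{t-1})\le w_ty_t+N_t\,q(x_t).
\]
Summing over $t$, and using Lemma~\ref{lem:pot}(a) and $q(1)=\theta$, we get
\[
2\sin\theta\,\ip{Z}{W}\;\le\;2N_0\,q(x_0)\;\le\;\sum_{t\le T}2w_ty_t+2\theta N_T
\;\le\;\sum_{t\le T}\bigl(w_t^2+\phi_{y_t}(w_t)\bigr)+N_T^2+\theta^2 ,
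\]
where the last step uses \eqref{eq:phi}. By \eqref{eq:step}, $\sum_{t\le T}w_t^2+N_T^2=N_0^2=\|W\|^2$. The terms of \eqref{eq:one} with $t>T$ are non-negative, so the claim follows.

\medskip\noindent\emph{Summing over the optimal set.}
By Lemma~\ref{lem:pos}(b), we can write $\sin\theta\cdot P_{S^*}Z=\sum_{i\in S^*}W_i$, where $W_i$ is a non-negative multiple of $X_i$. Let $w_{it}=\ip{W_i}{E_t}$. By Lemma~\ref{lem:pos}(a),
\[
\ip{W_i}{W_j}=\sum_tw_{it}w_{jt}+\ip{\Res(W_i,S_\ell)}{\Res(W_j,S_\ell)}\;\ge\;\sum_tw_{it}w_{jt}.
\]
Add \eqref{eq:one} over $i\in S^*$, and apply Lemma~\ref{lem:cross} for each $t$. This gives
\begin{align*}
2\sin^2\theta\cdot\OPT
&\le\sum_i\|W_i\|^2+\sum_{i\ne j}\ip{W_i}{W_j}+\sum_ty_t^2+k\theta^2\\
&=\sin^2\theta\cdot\OPT+\bigl(f(S_\ell)-\ell\bigr)+k\theta^2 .
\end{align*}
Since $k\theta^2\le\ell$, the theorem follows.
\end{proof}

The case $\theta=\pi/2$ gives a constant-factor guarantee for reaching a prescribed fit with as few variables as possible.

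\begin{corollary}\label{cor:cover}
If some $k$ variables of an attractive instance achieve a given mean square error, then Forward Regression achieves that error within $\lceil\pi^2k/4\rceil$ steps.
\end{corollary}

\subsection{Orthogonal Matching Pursuit}

\begin{definition}[Orthogonal Matching Pursuit]
Start with $S_0=\emptyset$. For $t=1,\dots,\ell$, obtain $S_t$ by adding an index $i\notin S_{t-1}$ that maximizes the score $|\ip{\Res(Z,S_{t-1})}{X_i}|/\|X_i\|$. The output is $\OMP=S_\ell$.
\end{definition}

OMP also needs no eigenvalue condition on attractive instances, but it has no analogue of Corollary~\ref{cor:cover}.

\begin{theorem}\label{thm:omp}
On every attractive instance, $f(\OMP)\ge\bigl(1-\frac{k}{k+\ell}\bigr)\OPT$. For all $\ell\ge k\ge2$, there is an attractive instance with $f(\OMP)\le\bigl(1-\frac{\lfloor k/2\rfloor}{4\ell}\bigr)\OPT$.
\end{theorem}

\begin{proof}
For the guarantee, we combine Lemma~\ref{lem:pos} with a standard recursion from greedy approximation \cite{bcdd}. Scale the $X_i$ to unit length, and write $W=P_{S^*}Z=\sum_i\alpha_iX_i$. The $\alpha_i$ and the entries of $C$ are non-negative. Hence $\sum_i\alpha_i^2\le\|W\|^2=\OPT$, and $\sum_i\alpha_i\le\sqrt{k\,\OPT}$.

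By Lemma~\ref{lem:pos}(b), $P_{S_t}Z$ is a non-negative combination of the $X_j$, and $\ip{Z-W}{X_j}\ge0$ for all $j$. Therefore $\ip{W}{P_{S_t}Z}\le f(S_t)$. If $v$ is the largest score in step $t+1$, then
\[
\Delta_t:=\OPT-f(S_t)\;\le\;\ip{W}{\Res(Z,S_t)}\;\le\;v\sqrt{k\,\OPT}.
\]
That step increases $f$ by at least $v^2$. So as long as $\Delta_{t+1}>0$, we have $\Delta_{t+1}\le\Delta_t-\Delta_t^2/(k\,\OPT)$, which implies $1/\Delta_{t+1}\ge1/\Delta_t+1/(k\,\OPT)$. It follows that $\Delta_\ell\le\frac{k}{k+\ell}\OPT$.

For the example, let $m=\lfloor k/2\rfloor$, $\delta=m/(2\ell)$, $\rho=1-\delta$ and $c\in(\rho,1)$. Take $m$ mutually orthogonal triples $(Y,X,X')$ of unit vectors, in each of which $Y$, $X-\rho Y$ and $X'-\rho Y$ are orthogonal. Each triple contributes
\[
Y+\frac{c-\rho}{1-\rho^2}\,(X+X'-2\rho Y)
\]
to $Z$. Add $\ell$ further unit variables, orthogonal to all others, each with coefficient $\delta$ in $Z$. All coefficients are positive. The inverse covariance matrix of a triple has the quadratic form $y^2+\bigl((x-\rho y)^2+(x'-\rho y)^2\bigr)/(1-\rho^2)$, so the instance is attractive.

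Initially, $Y$ has score $1$, and $X$ and $X'$ have score $c$. Once $Y$ is chosen, their score is $c-\rho<\delta$. So OMP takes the $m$ variables $Y$ and then $\ell-m$ of the further variables, for a value of $m+(\ell-m)\delta^2$. The $2m$ variables $X,X'$ have value $2mc^2/(1+\rho^2)$. As $c\to1$, the ratio of these values tends to
\[
\Bigl(1+\Bigl(\frac\ell m-1\Bigr)\delta^2\Bigr)\Bigl(1-\delta+\frac{\delta^2}2\Bigr)
\;<\;1-\delta+\frac\ell m\delta^2\;=\;1-\frac m{4\ell}.\qedhere
\]
\end{proof}

\section{Lower Bounds}

We next show that Theorem~\ref{thm:fr} is tight, and that submodularity alone does not imply it.

\subsection{Attractive Instances}

\begin{theorem}\label{thm:tight}
Fix $0<\tau<\pi^2/4$, and let $\ell=\lceil\tau k\rceil$. For all large $k$, there is an attractive instance with $k+\ell$ variables on which
\[
f(\FR)=f(\OMP)\;\le\;\bigl(\sin^2\sqrt\tau+O(1/k)\bigr)\cdot\OPT ,
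\]
however ties are broken. The implied constant depends only on $\tau$.
\end{theorem}

The instance is a Gaussian field on a complete bipartite graph. One side is a good solution, and the greedy algorithms select the other side.

\begin{proof}
Let $\theta=\sqrt{\ell/k}=\sqrt\tau+O(1/k)$. For large $k$, it is bounded away from $0$ and $\pi/2$. For $0\le t\le\ell$, define
\[
Q(\sigma)=\theta+\tan\sigma-\sigma,\qquad
\sigma_t=\theta\Bigl(1-\frac t\ell\Bigr),\qquad
\eta_t=\frac{\tan\sigma_t}{Q(\sigma_t)}\in[0,1],\qquad
D_t=1-\frac1k\sum_{s>t}\eta_s^2 .
\]
The points $\sigma_t$ have spacing $1/(k\theta)$. So for a function $G$ with bounded derivative on $[0,\theta]$,
\begin{equation}\label{eq:riemann}
\frac1k\sum_{s>t}G(\sigma_s)=\theta\int_0^{\sigma_t}G(\sigma)\,d\sigma+O(1/k).
\end{equation}
Since $Q'(\sigma)=\tan^2\sigma$ and $Q(0)=\theta$, this gives
\begin{equation}\label{eq:D}
D_t=\frac{\theta}{Q(\sigma_t)}+O(1/k),\qquad\text{and in particular}\qquad D_0=\theta\cot\theta+O(1/k).
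\end{equation}
Thus all $D_t$ are bounded away from $0$. Put $\delta=1/(kD_0)=O(1/k)$.

\medskip\noindent\emph{The instance.}
Let $\eta=(\eta_1,\dots,\eta_\ell)^T$. The variables $X_1,\dots,X_k,Y_1,\dots,Y_\ell$ have inverse covariance matrix
\[
K=\begin{pmatrix}I_k&-\frac1k\one\eta^T\\[2pt]-\frac1k\eta\one^T&I_\ell\end{pmatrix}.
\]
Its eigenvalues are $1$ and $1\pm\sqrt{1-D_0}$, so it is positive definite. Set $\beta_\ell=1$, and for $t=\ell,\dots,1$, set
\[
\beta_{t-1}=\beta_t\Bigl(1-\frac{(1+\delta)\eta_t}{kD_t}\Bigr)^{-1},\qquad
a_t=(1+\delta-\eta_t)\,\beta_{t-1}.
\]
These numbers are positive for large $k$. The target is $Z=\sum_iX_i+\sum_ta_tY_t$, so the instance is attractive. The definitions give $D_{t-1}\beta_{t-1}=D_t\beta_t+\eta_ta_t/k$, and hence
\begin{equation}\label{eq:beta}
D_t\beta_t=1+\frac1k\sum_{s>t}\eta_sa_s .
\end{equation}

\medskip\noindent\emph{Residuals.}
Let $L$ be a set of $Y$-variables, let $J$ index the remaining $Y$-variables, and put $D_L=1-\frac1k\sum_{s\in J}\eta_s^2\ge D_0$. The covariance matrix of the residuals with respect to $L$ is $(K_{V\setminus L})^{-1}$. By block inversion, its diagonal blocks are
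\begin{equation}\label{eq:blocks}
I+\frac{1-D_L}{kD_L}\,\one\one^T\qquad\text{and}\qquad I+\frac1{kD_L}\,\eta_J\eta_J^T .
\end{equation}
So all these residuals have variance in $[1,1+\delta]$. Taking $L=\emptyset$, so do the original variables.

By symmetry, $\ip{Z}{\Res(X_i,L)}$ has the same value $\beta_L$ for all $i$. Let $v_s=\ip{Z}{\Res(Y_s,L)}$. Multiplying the vector of these covariances by $K_{V\setminus L}$ returns the corresponding coefficients of $Z$. That is, $\beta_L-\frac1k\sum_{s\in J}\eta_sv_s=1$, and $v_s-\eta_s\beta_L=a_s$ for $s \in J$. Therefore
\[
v_s=a_s+\eta_s\beta_L,\qquad D_L\beta_L=1+\frac1k\sum_{s\in J}\eta_sa_s .
\]
In particular, $\beta_L>0$. By \eqref{eq:beta}, $\beta_L=\beta_t$ when $L=\{Y_1,\dots,Y_t\}$.

\medskip\noindent\emph{The greedy choices.}
Suppose that an algorithm has so far selected such a set $L$, and let $s$ be the smallest index in $J$. Lemma~\ref{lem:pos}(c) gives $\beta_L\le\beta_{s-1}$, so
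\[
v_s=(1+\delta-\eta_s)\beta_{s-1}+\eta_s\beta_L\;\ge\;(1+\delta)\beta_L ,
\]
with equality when $L=\{Y_1,\dots,Y_{s-1}\}$. Both algorithms rank a variable by the covariance of its residual with $Z$, divided by a standard deviation that lies in $[1,\sqrt{1+\delta}]$. So both strictly prefer $Y_s$ to every $X_i$. By induction, both output $\{Y_1,\dots,Y_\ell\}$.

\medskip\noindent\emph{The ratio.}
By \eqref{eq:D}, $\eta_s/D_s=\tan(\sigma_s)/\theta+O(1/k)$. So \eqref{eq:riemann} gives
\[
\ln\beta_t=\frac1k\sum_{s>t}\frac{\eta_s}{D_s}+O(1/k)=\ln\sec\sigma_t+O(1/k).
\]
Adding the $Y_t$ in the order of their indices, we obtain
\[
f(\{Y_1,\dots,Y_\ell\})\;\le\;(1+\delta)^2\sum_{t=1}^\ell\beta_{t-1}^2\;=\;k\bigl(\theta\tan\theta+O(1/k)\bigr).
\]
On the other hand, $\sum_iX_i$ has covariance $k\beta_0$ with $Z$, and it has variance $k/D_0$ by \eqref{eq:blocks}. Hence
\[
\OPT\;\ge\;kD_0\beta_0^2\;=\;k\bigl(\theta\cot\theta\sec^2\theta+O(1/k)\bigr).
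\]
The quotient of the two bounds is $\sin^2\theta+O(1/k)$.
\end{proof}

These instances are well-conditioned: their covariance matrices have all eigenvalues between $1/2$ and a constant depending on $\tau$. So among attractive instances, near-singularity does not make the limiting worst case of Forward Regression any worse.

\subsection{Instances with Sign Reversals}

The argument of \cite{dk11} shows that, under \eqref{eq:ratio}, each step of Forward Regression closes at least a $\gamma/k$ fraction of the remaining gap to $\OPT$. Hence $f(\FR)\ge(1-(1-\gamma/k)^\ell)\,\OPT$. This is exact for regression instances.

\begin{theorem}\label{thm:gamma}
Let $k\ge2$, $\ell\ge1$, $\gamma\in(0,1]$ and $\epsilon>0$. There is an instance with submodularity ratio at least $\gamma$ on which
\[
f(\FR)\;\le\;\bigl(1-(1-\gamma/k)^\ell+\epsilon\bigr)\cdot\OPT .
\]
\end{theorem}

\begin{theorem}\label{thm:ompsub}
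Let $k,\ell\ge1$ and $\epsilon>0$. There is an instance with submodular $f$ on which $f(\OMP)\le(1/k+\epsilon)\cdot\OPT$.
\end{theorem}

The second bound is also exact, because the first choice of OMP is the best single variable. Both theorems come from the next lemma. It shows that $R^2$ can approximate any increasing function that depends only on how many variables are taken from each of two groups.

\begin{lemma}\label{lem:flags}
Let $F:\{0,\dots,k\}\times\{0,\dots,\ell\}\to\mathbb R$ be strictly increasing in each argument, with $F(0,0)=0$. There is a vector $Z\in\mathbb R^{k+\ell}$, and for each $\delta>0$ a basis $X_1,\dots,X_k,Y_1,\dots,Y_\ell$, such that the following hold as $\delta\to0$. For every set $S$ consisting of $s$ of the $X_i$ and $t$ of the $Y_j$, we have $f(S)\to F(s,t)$. All the $X_i$ converge to the same unit vector.
\end{lemma}

\begin{proof}
We first build subspaces $U(s,t)$ of dimension $s+t$, increasing in $s$ and $t$, such that the projection of $Z$ onto $U(s,t)$ has squared length $F(s,t)$. Let $U(s,0)$ be spanned by the first $s$ standard basis vectors, and $U(k,t)$ by the first $k+t$. These subspaces form a chain along which $F$ increases. Let the coordinates of $Z$ be the square roots of the successive increments.

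Now take $t=1,\dots,\ell$, and for each $t$, take $s=k,\dots,1$. The subspaces
\[
U(s-1,t-1)\subset U(s,t-1)\subset U(s,t)
\]
are already defined. Let $\Pi$ be the orthogonal complement of the first in the third. It is a plane, and the projection of $Z$ onto it has squared length $r=F(s,t)-F(s-1,t-1)$. The number $r'=F(s-1,t)-F(s-1,t-1)$ lies strictly between $0$ and $r$. So there are exactly two lines through the origin in $\Pi$ onto which the projection of $Z$ has squared length $r'$. At least one of them is not contained in $U(s,t-1)$. Let $U(s-1,t)$ be the sum of that line and $U(s-1,t-1)$.

This choice ensures that $U(s,t)=U(s-1,t)+U(s,t-1)$. By induction, $U(s,t)=U(s,0)+U(0,t)$. Choose unit vectors $A_s\in U(s,0)\setminus U(s-1,0)$ and $B_t\in U(0,t)\setminus U(0,t-1)$. Then $A_1,\dots,A_s,B_1,\dots,B_t$ is a basis of $U(s,t)$.

Finally, place the variables close together on two moment curves:
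\[
X_i=\sum_{s=1}^k(i\delta)^{s-1}A_s,\qquad Y_j=\sum_{t=1}^\ell(j\delta)^{t-1}B_t .
\]
They form a basis, because Vandermonde matrices are non-singular, and $X_i\to A_1$. Any $s$ of the $X_i$ have the same span as their Newton divided differences of orders $0,\dots,s-1$, taken at the nodes $i\delta$. As $\delta\to0$, these converge to the Taylor coefficients $A_1,\dots,A_s$ of the curve. The same holds for the $Y_j$. So the span of $S$ has a basis that converges to a basis of $U(s,t)$, and the projections of $Z$ converge as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
We apply the lemma to a variant of the classical tight example for the greedy algorithm \cite{nwf}. Let $H(0)=0$, and let $H$ be affine on $\{1,\dots,k\}$, with $H(1)=\gamma/k$ and $H(k)=1$. For $p\in(\gamma/k,1)$ and $\xi>0$, put
\[
F_0(s,t)=1-(1-H(s))(1-p)^t,\qquad F(s,t)=F_0(s,t)+\xi\sqrt{s+t}.
\]
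The function $F$ is strictly increasing in each argument.

We check \eqref{eq:ratio} for the set function defined by $F_0$. Let $L$ have counts $(s,t)$, and let $S$ have counts $(i,j)$. Since $H$ is increasing,
\[
F_0(s+i,t+j)-F_0(s,t)\le\bigl[F_0(s+i,t)-F_0(s,t)\bigr]+\bigl[F_0(s,t+j)-F_0(s,t)\bigr].
\]
By concavity in $t$, the second bracket is at most $j$ times the gain of a single $Y$-variable. The first bracket is at most $i/\gamma$ times the gain of a single $X$-variable. For $s\ge1$, this holds because $H$ is affine, and for $s=0$, it holds because $H(i)\le i/k=iH(1)/\gamma$. So $F_0$ satisfies \eqref{eq:ratio}.

The square root is strictly concave, so $F$ satisfies \eqref{eq:ratio} strictly whenever $|S|\ge2$. For $|S|\le1$, condition \eqref{eq:ratio} holds for every instance. Hence, for small $\delta$, the instance of Lemma~\ref{lem:flags} has submodularity ratio at least $\gamma$.

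For $t<\ell$, we have $F(0,t+1)-F(1,t)=(p-\gamma/k)(1-p)^t>0$. So for small $\delta$, Forward Regression selects $Y_1,\dots,Y_\ell$. As $\delta\to0$, its value tends to $1-(1-p)^\ell+\xi\sqrt\ell$, while that of $X_1,\dots,X_k$ tends to $F(k,0)>1$. Taking $p$ close to $\gamma/k$ and $\xi$ small, and then $\delta$ small, proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ompsub}]
We use the fact that OMP overlooks variables nearly parallel to one it has already chosen; see \cite{tcg} for a three-dimensional example. For small $\xi>0$, apply Lemma~\ref{lem:flags} to $F(s,t)=(s+t)^{1-\xi}$, and keep only $X_1,\dots,X_k$. By strict concavity, $f$ is submodular for small $\delta$. Add $\ell$ orthonormal variables in new dimensions, and add $\xi$ times each of them to $Z$. This adds a modular function to $f$.

For small $\delta$, OMP first selects some $X_i$, whose score is close to $1$. The scores of the other $X_j$ then tend to $0$ with $\delta$, so all later choices are new variables. As $\delta\to0$, the value of OMP tends to $1+(\ell-1)\xi^2$, while that of $X_1,\dots,X_k$ tends to $k^{1-\xi}$. Taking $\xi$ small completes the proof.
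\end{proof}

\section{Discussion and Concluding Remarks}

We have determined the worst case of Forward Regression under two hypotheses. If only the submodularity ratio is known, the bound of Das and Kempe is exact for regression instances. On attractive instances, which are essentially the submodular instances without sign reversals, the curve $1-e^{-\ell/k}$ is replaced by $\sin^2\sqrt{\ell/k}$, which reaches $1$ at $\ell=\pi^2k/4$.

Our lower bounds concern the two greedy algorithms, and they do not rule out better guarantees for other algorithms. The bound of Theorem~\ref{thm:fr} holds for every $k$, but we have shown it to be tight only as $k\to\infty$. For OMP on attractive instances with $\ell=k$, our results place the limiting worst-case ratio between $1/2$ and $\sin^21$, and we do not know its value. Finally, the proof of Theorem~\ref{thm:fr} is specific to a single target. It would be interesting to find the exact greedy ratio for a sum of attractive objectives, as arises in dictionary selection and in minimizing the total variance of a Gaussian field \cite{mgs,ms}.

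\end{document}
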